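\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Compositions and convex combinations of averaged mappings,
taken in any order, obey an exact speed limit in every Banach space}}
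\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Mart\'{\i}n-M\'arquez, Moffat and Wang proved that, in Hilbert
space, asymptotic regularity passes from firmly nonexpansive mappings to their
compositions and convex combinations. There the order and the weights are
fixed. We let both change at every step, and we work in an arbitrary Banach
space. For averaged mappings we find the exact worst-case speed of the
iterates, given one point on each graph. The result covers every ergodic
process of weights and every shift-invariant set of weight sequences, and the
speed is expressed through the flat parts of the dual sphere. If there are no
flat parts, as in Hilbert space, then asymptotically regular mappings produce
speed zero, uniformly over all orders and weights. For strongly nonexpansive
mappings and stationary random weights, the iterates are then asymptotically
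regular in the mean. The proofs rest on an estimate of long compositions by
the gains of their factors along almost geodesic rays.
\end{abstract}

{\small\noindent
\textbf{2020 Mathematics Subject Classification:} Primary 47H09; Secondary
37H15, 46B20, 47J26.

\noindent\textbf{Keywords:} Asymptotic regularity, averaged mapping, Banach
space, Busemann function, escape rate, firmly nonexpansive mapping, random
product.}

\section{Introduction and Standing Assumptions}

In what follows,
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a real Banach space and $C\subseteq X$ is
nonempty, closed and convex,}}
\end{equation}
and $B^*$ is the closed unit ball of $X^*$. The data are
\begin{equation}
\boxed{\text{nonexpansive mappings $T_i\colon C\to C$, where
$i\in I:=\{1,\ldots,m\}$ and $m\geq2$.}}
\end{equation}
A nonexpansive mapping $T\colon C\to C$ is \emph{averaged} if
$T=(1-\alpha)\Id+\alpha N$ with $0<\alpha<1$ and $N\colon C\to C$
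nonexpansive. It is \emph{firmly nonexpansive} \cite{Bruck} if
$\|Tx-Ty\|\le\|(1-t)(Tx-Ty)+t(x-y)\|$ for all $x,y\in C$ and $t\in[0,1]$. When
$C=X$ is a Hilbert space, this means that $T$ is averaged with $\alpha=1/2$.
The mapping is \emph{strongly nonexpansive} if $(x_n-y_n)-(Tx_n-Ty_n)\to0$
whenever $(x_n-y_n)$ is bounded and $\|x_n-y_n\|-\|Tx_n-Ty_n\|\to0$. In
uniformly convex spaces the first two classes are contained in the third
\cite{BR}. Finally, $T$ is \emph{asymptotically regular} if $T^{n+1}x-T^nx\to0$
for all $x\in C$. In that case its \emph{minimal displacement}
$d(T):=\inf_{x\in C}\|x-Tx\|$ is zero.

Extending Bauschke's theorem on projectors \cite{B03}, Bauschke,
Mart\'{\i}n-M\'arquez, Moffat and Wang \cite[Theorems~4.6 and~5.5]{BMMW} showed
that $T_m\cdots T_1$ and $\sum_i\lambda_iT_i$ are asymptotically regular if the
$T_i$ are asymptotically regular firmly nonexpansive mappings on a Hilbert
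space. Still in Hilbert space, Bauschke and Moursi \cite{BM} treated averaged
mappings and identified the minimal displacement vector, Kohlenbach \cite{Koh}
obtained rates, and Sipo\c{s} \cite{Sip} reached a larger subclass of the
strongly nonexpansive mappings. Lins \cite[Corollary~3.13]{Lins} has a related
result on convex combinations in uniformly smooth spaces.

These results concern the iterates of one fixed mapping. For changing orders
and no common fixed point, there are boundedness theorems for relaxed
projections onto special sets \cite{BT,RC}, and a limit theorem for random
coordinate updates of one averaged mapping \cite{PR}. For general nonexpansive
mappings, the speed of ergodic products and the largest speed of all products
are studied in \cite{GK} and in \cite{AGM,BF}. These general theories do not
compute the speed from the displacements of the individual mappings.

\emph{Our goal is to determine how fast the iteration
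\begin{equation}\label{e:orbit}
x_n=\sum_{i\in I}\lambda^n_iT_ix_{n-1}
\end{equation}
can move when the convex weights $\lambda^n$ are allowed to vary.} This is the
block-iterative scheme of \cite{AC}. It includes compositions in any order.

The first main result (Theorem~\ref{t:first}) holds in every Banach space. For
averaged mappings it gives the exact worst-case value of $\lim\|x_n\|/n$. Its
periodic case (Corollary~\ref{c:periodic}) measures exactly how far the two
theorems of \cite{BMMW} can fail in a given space.

The other two main results apply when $X^*$ is strictly convex and, as far as
we know, they are new already for firmly nonexpansive mappings on a Hilbert
space. By Theorem~\ref{t:second}, asymptotically regular mappings give
$x_n/n\to0$ uniformly over all choices of weights. The same theorem extends the
formula of \cite{BM} for the minimal displacement vector to nonperiodic orders.
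By Theorem~\ref{t:third}, asymptotically regular strongly nonexpansive mappings
give $\EE x_{(n+1)\ell}-\EE x_{n\ell}\to0$ whenever the law of the weights is
invariant under a shift by $\ell$ steps. The two theorems of \cite{BMMW}
correspond to laws that are point masses.

We now fix the remaining notation:
\begin{equation}
\boxed{\Lambda:=\Big\{\lambda\in[0,1]^m \Bigm| \sum_{i}\lambda_i=1\Big\},
\qquad T_\lambda:=\sum_{i}\lambda_iT_i .}
\end{equation}
A \emph{control} is a sequence $(\lambda^1,\lambda^2,\ldots)\in\Lambda^\NN$,
and $\theta$ is the shift that deletes the first term. We also fix
\begin{equation}
\boxed{\text{a starting point $x_0=z\in C$, and we put
$M:=\max_i\|T_iz-z\|$.}}
\end{equation}
Then \eqref{e:orbit} makes $x_n$ a continuous function of the control. By
nonexpansiveness, $a_n:=\|x_n-z\|$ satisfies
\begin{equation}\label{e:subadd}
a_n\le nM\quad\text{and}\quad a_{n+k}\le a_n+a_k\circ\theta^n .
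\end{equation}

A \emph{regime} $\Omega$ is either a nonempty set of controls with
$\theta\Omega\subseteq\Omega$, or a $\theta$-invariant ergodic Borel
probability measure on $\Lambda^\NN$. For a continuous function $a$ of the
control, $[a]_\Omega$ denotes the supremum over $\Omega$ in the first case and
the expectation in the second. This functional is monotone and sublinear, and
$[a\circ\theta]_\Omega\le[a]_\Omega$. By \eqref{e:subadd} and Fekete's lemma,
the \emph{speed}
\begin{equation}
\boxed{\rho(\Omega):=\lim_{n\to\infty}\tfrac1n\big[\|x_n-z\|\big]_\Omega}
\end{equation}
exists. It does not depend on $z$. If $\Omega$ is a measure, then
$\|x_n\|/n\to\rho(\Omega)$ almost surely, by Kingman's subadditive ergodic
theorem.

A nonempty finite set $F\subseteq B^*$ is \emph{flat} if
$\sup_{\|e\|\le1}\min_{\varphi\in F}\varphi(e)=1$. Equivalently, $\conv F$ lies
in the unit sphere of $X^*$. So $X^*$ is strictly convex if and only if all
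flat sets are singletons. We write $\sigma_F(x):=\max_{\varphi\in F}\varphi(x)$.

\section{Properties of Rays}

Our tools are almost geodesics and their Busemann functions (compare
\cite{Rie}). The use of such functions to study escape rates is due to Karlsson
\cite{Kar} and to Gaubert and Vigeral \cite{GV}, following Kohlberg and Neyman
\cite{KN}.

\begin{definition}[paths and rays]
A \emph{path} is a sequence $y=(y_k)_{k\ge0}$ in $C$ with $\|y_{k+1}-y_k\|\le1$
for all $k$. For $p\in X$, the numbers $\|y_k-p\|-k$ are nonincreasing in $k$.
We set
\[
b_y(p):=\lim_{k}\big(\|y_k-p\|-k\big),\qquad
\Phi(y):=\{\varphi\in B^*\mid \varphi(y_{k+1}-y_k)\to1\}.
\]
Either $b_y\equiv-\infty$, or $b_y$ is real-valued, convex and $1$-Lipschitz on
$X$. In the latter case $y$ is a \emph{ray}.
\end{definition}

\begin{proposition}\label{p:ops}
The following hold.
\begin{enumerate}
\item If $y$ is a path and $T\colon C\to C$ is nonexpansive, then $Ty:=(Ty_k)$
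is a path and $b_{Ty}(Tp)\le b_y(p)$ for $p\in C$. If $Ty$ is a ray, so is $y$.
\item Let $y=\sum_j\mu_jy^j$ be a finite convex combination of paths with all
$\mu_j>0$. Then $y$ is a path, $\Phi(y)=\bigcap_j\Phi(y^j)$, and
$b_y(\sum_j\mu_jp_j)\le\sum_j\mu_jb_{y^j}(p_j)$ for all $p_j\in X$. If $y$ is a
ray, so is each $y^j$.
\end{enumerate}
\end{proposition}
\begin{proof}
The inequalities follow from nonexpansiveness and the triangle inequality, and
they imply the claims about rays. For $\varphi\in B^*$, the number
$1-\varphi(y_{k+1}-y_k)$ is the sum of the nonnegative numbers
$\mu_j(1-\varphi(y^j_{k+1}-y^j_k))$. This gives the formula for $\Phi(y)$.
\end{proof}

Item (iii) of the next result is a version of Vlasov's theorem on nested
sequences of balls; see \cite{BL}.

\begin{proposition}\label{p:ray}
Let $y$ be a ray.
\begin{enumerate}
\item Every nonempty finite subset of $\Phi(y)$ is flat.
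\item For every $p\in X$ there is $\varphi\in\Phi(y)$ such that
$b_y(p)\le b_y(u)+\varphi(u-p)$ for all $u\in X$.
\item If $X^*$ is strictly convex, then $\Phi(y)$ is a singleton $\{f\}$ and
$b_y+f$ is constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Take $e=y_{k+1}-y_k$ with $k$ large.

(ii): Let $-\varphi$ be a subgradient of $b_y$ at $p$. Then $\varphi\in B^*$
and the stated inequality holds. Since $b_y(y_k)\le-k$, the choice $u=y_k$
shows that $k-\varphi(y_k)$ is bounded above. Hence the nonnegative numbers
$1-\varphi(y_{k+1}-y_k)$ are summable, and $\varphi\in\Phi(y)$.

(iii): By (i) and (ii), $\Phi(y)=\{f\}$ and $b_y(p)+f(p)\le b_y(u)+f(u)$ for
all $p,u\in X$.
\end{proof}

\begin{proposition}\label{p:descent}
Let $h\colon X\to\RR$ be convex and $1$-Lipschitz. Suppose that there are
points $w_j\in C$ with $h(w_j)\to-\infty$ and $\limsup_j\|w_j\|/|h(w_j)|\le1$.
Then for every $\eps>0$ there is a path $y$ such that $y_0=z$ and
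$h(y_k)\le h(z)-k+\eps$ for all $k$.
\end{proposition}
\begin{proof}
Suppose that $y_k$ has been chosen, and put $L_j:=\|w_j-y_k\|$. Then
$L_j\to\infty$ and $\limsup_j(h(w_j)-h(y_k))/L_j\le-1$. Choose $j$ such that
$L_j\ge1$ and this quotient is at most $-1+2^{-k-1}\eps$. Put
$y_{k+1}:=y_k+(w_j-y_k)/L_j$. By convexity, $y_{k+1}\in C$ and
$h(y_{k+1})\le h(y_k)-1+2^{-k-1}\eps$.
\end{proof}

\section{Long Compositions}

Define the \emph{gain} of a nonexpansive mapping $S\colon C\to C$ by
\begin{equation}
\boxed{G(S):=\sup\{b_{Sy}(z)\mid \text{$y$ is a path with $y_0=z$}\}
\in[-\infty,\|Sz-z\|].}
\end{equation}
Only those paths that $S$ maps to rays contribute to $G(S)$. An orbit of
\eqref{e:orbit} need not resemble a ray. Nevertheless, its growth is bounded by
the sum of the gains. The selection of words in the proof adapts the
record-time argument of \cite{Kar}.

\begin{theorem}\label{t:gain}
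Let $A$ be a compact metric space. Let $S_a\colon C\to C$, $a\in A$, be
nonexpansive mappings such that $a\mapsto S_ax$ is continuous for each
$x\in C$. Let $g\colon A\to[0,\infty)$ be continuous with $G(S_a)\le g(a)$ for
all $a$, and set
\[
\Delta_N:=\sup_{a_1,\ldots,a_N\in A}
\Big(\|S_{a_1}\cdots S_{a_N}z-z\|-\sum_{l=1}^Ng(a_l)\Big).
\]
Then $\limsup_N\Delta_N/N\le0$.
\end{theorem}
\begin{proof}
Put $M':=\max_a\|S_az-z\|$, so that $\|S_ax-z\|\le\|x-z\|+M'$ for $x\in C$.
Suppose that $\delta:=\limsup_N\Delta_N/N$ is positive. Note that
$\delta\le M'$.

\emph{Step 1: selecting words.} For each integer $r\ge2/\delta$, choose
$N\ge r^2$ and a word $a_1\ldots a_N$ for which the expression in the
definition of $\Delta_N$ is at least $N(\delta-1/r)$. For $0\le j\le N$ put
\[
z_j:=S_{a_{j+1}}\cdots S_{a_N}z,\qquad
s_j:=\|z_j-z\|-\sum_{l=j+1}^N\big(g(a_l)+\delta-2/r\big).
\]
Then $s_0\ge r$. Choose $j$ maximizing $s_j$, delete the first $j$ letters, and
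renumber. We obtain a word $a^r_1\ldots a^r_{N_r}$, with associated points
$z^r_j$, for which $s_0=\max_js_j\ge r$. Hence $r\le\|z_0^r-z\|\le N_rM'$, so
$N_r\to\infty$, and
\begin{equation}\label{e:record}
\|z^r_j-z\|-\|z^r_0-z\|\le-\sum_{l=1}^j\big(g(a^r_l)+\delta-2/r\big)
\qquad(1\le j\le N_r).
\end{equation}
By a diagonal argument we may restrict $r$ to a subsequence along which, for
every $l$, the letters $a^r_l$ converge. From now on $a_l$ denotes the limit.

\emph{Step 2: a convex function.} Put
\[
h(x):=\limsup_r\big(\|z^r_1-x\|-\|z^r_0-z\|\big)\qquad(x\in X).
\]
We have $-M'\le h(z)\le0$, so $h$ is real-valued, convex and $1$-Lipschitz. For
$x\in C$, the identity $z^r_0=S_{a^r_1}z^r_1$ gives
$\|S_{a^r_1}x-z\|\ge\|z^r_0-z\|-\|z^r_1-x\|$. Therefore
\begin{equation}\label{e:hS}
\|S_{a_1}x-z\|\ge-h(x)\qquad(x\in C).
\end{equation}
Let $w_1:=z$, $w_j:=S_{a_2}\cdots S_{a_j}z$, and
$\Gamma_j:=j\delta+\sum_{l=1}^jg(a_l)\ge j\delta$. For fixed $j$ we have
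$S_{a^r_2}\cdots S_{a^r_j}z\to w_j$ and $z^r_1=S_{a^r_2}\cdots S_{a^r_j}z^r_j$.
Hence $\|z^r_1-w_j\|\le\|z^r_j-z\|+o(1)$ as $r\to\infty$, and
\eqref{e:record} yields
\begin{equation}\label{e:hw}
h(w_j)\le-\Gamma_j\qquad(j\ge1).
\end{equation}
On the other hand, by the definition of $\delta$,
\[
\|w_j-z\|\le\sum_{l=2}^jg(a_l)+\Delta_{j-1}\le\Gamma_j+o(j).
\]
Thus $h$ and $(w_j)$ satisfy the hypotheses of Proposition~\ref{p:descent}.

\emph{Step 3: the contradiction.} Let $y$ be the path given by that proposition
for $\eps=\delta/2$. By \eqref{e:hS}, and by \eqref{e:hw} with $j=1$,
\[
\|S_{a_1}y_k-z\|-k\ge-h(z)-\delta/2\ge g(a_1)+\delta/2\qquad(k\ge0).
\]
So $G(S_{a_1})>g(a_1)$, contrary to the assumption.
\end{proof}

We will apply this to blocks of $L$ consecutive steps of \eqref{e:orbit}.

\begin{corollary}\label{c:window}
Let $L\ge1$, and let $g\colon\Lambda^L\to[0,\infty)$ be a continuous function
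such that $G(T_{\lambda^L}\cdots T_{\lambda^1})\le g(\lambda^1,\ldots,\lambda^L)$
on $\Lambda^L$. Then
\[
\|x_n-z\|\le\frac1L\sum_{k=0}^{n-1}g(\lambda^{k+1},\ldots,\lambda^{k+L})+o(n),
\]
where the term $o(n)$ does not depend on the control.
\end{corollary}
\begin{proof}
Let $0\le s<L\le n$. Split the first $n$ steps into $s$ initial steps, $N$
blocks of length $L$, and fewer than $L$ final steps. By \eqref{e:subadd} and
Theorem~\ref{t:gain} with $A=\Lambda^L$,
\[
\|x_n-z\|\le2LM+\sum_{j=0}^{N-1}g(\lambda^{s+jL+1},\ldots,\lambda^{s+jL+L})+o(n),
\]
uniformly in the control. Now average over $s$. The indices $s+jL$ that occur
are distinct and smaller than $n$, and $g\ge0$.
\end{proof}

\section{The Speed Limit}

In this section we fix $\alpha_i\in(0,1)$ and $p_i,q_i\in C$, and we assume
that
\begin{equation}\label{e:data}
\boxed{T_i=(1-\alpha_i)\Id+\alpha_iN_i,\quad
\text{$N_i\colon C\to C$ is nonexpansive,}\quad N_ip_i=q_i\quad(i\in I).}
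\end{equation}
So one point on the graph of each $T_i$ is known. The case $q_i=p_i$ is that of
a known fixed point. Given a control, put $\beta^n_i:=\lambda^n_i\alpha_i$ and
$\beta^n:=\sum_i\beta^n_i\in(0,1)$. Replacing each $N_i$ by the constant $q_i$
turns \eqref{e:orbit} into the \emph{model orbit}
\[
u_0:=z,\qquad u_n:=(1-\beta^n)u_{n-1}+\sum_i\beta^n_iq_i .
\]
It stays in the polytope $P:=\conv\{z,q_1,\ldots,q_m\}$, and so
$\|u_n-z\|\le R:=\max_i\|q_i-z\|$. For a flat set $F$ put
\[
K^F_n:=\sum_{k=1}^n\sum_i\beta^k_i\,\sigma_F(u_{k-1}-p_i),\qquad
K_n:=\sup_{F\text{ flat}}K^F_n .
\]
The functions $K_n^F$ of $(\lambda^1,\ldots,\lambda^n)$ are uniformly bounded
and equicontinuous, so $K_n$ is continuous. Using $F=\{\varphi\}$ and
$F=\{-\varphi\}$ with $\|\varphi\|=1$, we see that $K_n\ge0$.

If $(u_k)$ and $(u'_k)$ obey the same model recursion, then
$\beta^k\|u_{k-1}-u'_{k-1}\|=\|u_{k-1}-u'_{k-1}\|-\|u_k-u'_k\|$. So moving the
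initial point by a distance $t$ changes $K^F_n$ by at most $t$. In particular,
$K^F_{n+k}\le K^F_n+K^F_k\circ\theta^n+R$. By the theorems of Fekete and
Kingman, applied to $K_n^F+R$, the limit
$V_F(\Omega):=\lim_n[K^F_n]_\Omega/n$ exists for every regime, and
$K^F_n/n\to V_F(\Omega)$ almost surely if $\Omega$ is a measure. The
\emph{speed limit} is
\begin{equation}
\boxed{V(\Omega):=\sup_{F\text{ flat}}V_F(\Omega).}
\end{equation}
It depends only on $X$, $\Omega$ and the data $(\alpha_i,p_i,q_i)_{i\in I}$.

\begin{proposition}\label{p:upper}
For every control and every $L\ge1$ we have
$G(T_{\lambda^L}\cdots T_{\lambda^1})\le K_L+R$.
\end{proposition}
\begin{proof}
Let $y^0$ be a path starting at $z$, and put $y^k:=T_{\lambda^k}y^{k-1}$ and
$b_k:=b_{y^k}$. We must bound $b_L(z)$, so we may assume that $y^L$ is a ray.
Then $y^0,\ldots,y^L$ are rays by Proposition~\ref{p:ops}(i). Since
\[
y^k=(1-\beta^k)y^{k-1}+\sum_i\beta^k_iN_iy^{k-1}\quad\text{and}\quad\beta^k<1,
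\]
Proposition~\ref{p:ops} gives $\Phi(y^k)\subseteq\Phi(y^{k-1})$ and
\[
b_k(u_k)\le(1-\beta^k)b_{k-1}(u_{k-1})+\sum_i\beta^k_ib_{k-1}(p_i).
\]
By Proposition~\ref{p:ray}(ii), there are
$\varphi_{k,i}\in\Phi(y^{k-1})\subseteq\Phi(y^0)$ such that
\[
b_k(u_k)\le b_{k-1}(u_{k-1})+\sum_i\beta^k_i\varphi_{k,i}(u_{k-1}-p_i).
\]
The set $F$ of all these functionals is flat by Proposition~\ref{p:ray}(i).
Summing over $k$ and using $b_0(z)\le0$, we get $b_L(u_L)\le K^F_L$. Hence
$b_L(z)\le K_L+R$.
\end{proof}

The extremal mappings are built from a curve along which certain functionals
grow at almost unit speed. This device comes from \cite{KN}. The same mappings
serve for all controls.

\begin{proposition}\label{p:lower}
Suppose that $C=X$. Let $F$ be flat and let $\eps>0$. Then there are mappings
as in \eqref{e:data} such that $\|x_n-z\|\ge K^F_n-\eps n-R$ for every control
and every $n$.
\end{proposition}
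\begin{proof}
For $k\ge0$ choose $e_k\in X$ with $\|e_k\|\le1$ and
$\varphi(e_k)\ge1-2^{-k-1}\eps$ for all $\varphi\in F$. The curve
$\gamma(t):=\int_0^te_{\lfloor|s|\rfloor}\,ds$ is $1$-Lipschitz on $\RR$, and
$|\varphi(\gamma(t))-t|\le\eps$ for all $t\in\RR$ and $\varphi\in F$. Put
\[
N_ix:=q_i+\gamma\big(\sigma_F(x-p_i)\big).
\]
Then $N_i$ is nonexpansive and $N_ip_i=q_i$. Moreover,
\[
x_n-u_n=(1-\beta^n)(x_{n-1}-u_{n-1})
+\sum_i\beta^n_i\gamma\big(\sigma_F(x_{n-1}-p_i)\big).
\]
Let $t_n:=\min_{\varphi\in F}\varphi(x_n-u_n)$. Since
$\sigma_F(x_{n-1}-p_i)\ge t_{n-1}+\sigma_F(u_{n-1}-p_i)$, we obtain
\[
t_n\ge t_{n-1}+\sum_i\beta^n_i\sigma_F(u_{n-1}-p_i)-\eps .
\]
As $t_0=0$, it follows that $\|x_n-z\|\ge t_n-R\ge K^F_n-\eps n-R$.
\end{proof}

The two propositions combine to give the first main result.

\begin{theorem}[exact speed limit]\label{t:first}
Let $\Omega$ be any regime.
\begin{enumerate}
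\item All mappings as in \eqref{e:data} satisfy $\rho(\Omega)\le V(\Omega)$.
\item If $C=X$, then $V(\Omega)$ is the supremum of $\rho(\Omega)$ over all
mappings as in \eqref{e:data}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): By Proposition~\ref{p:upper}, we may use Corollary~\ref{c:window} with
$g=K_L+R$. Applying $[\,\cdot\,]_\Omega$ to the resulting inequality gives
\begin{equation}\label{e:L}
\rho(\Omega)\le\frac{[K_L]_\Omega+R}{L}\qquad(L\ge1).
\end{equation}
Let $\eps>0$. The functions $\sigma_F$ are $1$-Lipschitz and vanish at $0$. By
the Arzel\`a--Ascoli theorem, there are flat sets $F_1,\ldots,F_r$ such that
every $\sigma_F$ is within $\eps$ of some $\sigma_{F_s}$ on the compact set
$\bigcup_i(P-p_i)$. Hence $K_L\le\max_sK^{F_s}_L+\eps L$ for all $L$. Next,
\[
\tfrac1L\big[\max_sK^{F_s}_L\big]_\Omega\to\max_sV_{F_s}(\Omega).
\]
If $\Omega$ is a set, this follows by interchanging the supremum and the
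maximum. If $\Omega$ is a measure, it follows from almost sure convergence and
the bounded convergence theorem. Letting $L\to\infty$ in \eqref{e:L}, we obtain
$\rho(\Omega)\le V(\Omega)+\eps$.

(ii): The mappings of Proposition~\ref{p:lower} have
$\rho(\Omega)\ge V_F(\Omega)-\eps$.
\end{proof}

\begin{example}\label{ex:two}
Let $C=X$, $m=2$, $\alpha_1=\alpha_2=1/2$, and $q_i=p_i$, so that $p_i$ is a
fixed point of $T_i$. Put $p:=p_2-p_1$ and
\[
\delta:=\sup_{F\text{ flat}}\big(\sigma_F(p)+\sigma_F(-p)\big)
=\sup\{(\varphi-\psi)(p)\mid\varphi,\psi\in B^*,\ \|\varphi+\psi\|=2\}.
\]
Suppose that each step applies either $T_1$ or $T_2$. Then the speed limit is
$\delta/6$ for the alternating order, $\delta/8$ if the order is decided by
independent fair coin tosses, and $\delta/6$ for the set of all orders.
\end{example}
\begin{proof}
Take $z=p_1$. Then $u_n=p_1+t_np$, where $t_n\in[0,1]$ equals $t_{n-1}/2$ or
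$(1+t_{n-1})/2$. The $n$th step adds $|t_n-t_{n-1}|\sigma_F(p)$ to $K^F$ in the
first case and $|t_n-t_{n-1}|\sigma_F(-p)$ in the second. The total increase
and the total decrease of $(t_k)_{k\le n}$ differ by at most $1$. Hence
\[
K^F_n=\tfrac12\big(\sigma_F(p)+\sigma_F(-p)\big)\sum_{k=1}^n|t_k-t_{k-1}|+O(1).
\]
For the alternating order, $|t_k-t_{k-1}|\to1/3$. For coin tosses,
$\EE|t_k-t_{k-1}|=1/4$. For any order, checking the two cases gives
$3|t_k-t_{k-1}|\le1+|t_{k-1}-\frac12|-|t_k-\frac12|$, so the sum is at most
$n/3+1/6$.
\end{proof}

\begin{remark}
In $\ell_\infty^d$ with $d\ge2$, the number $\delta$ is the sum of the two
largest absolute values of the coordinates of $p$. So switching between two
mappings whose own orbits are bounded can produce positive speed. This is the
effect known for Markov chains as Parrondo's paradox \cite{HA}.
Theorem~\ref{t:first} gives its largest possible size in any Banach space.
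\end{remark}

\section{Strictly Convex Duals}

For a single mapping, the role of a strictly convex dual is known from the work
of Plant and Reich \cite{PlR} and Shafrir \cite{Sha}. In this section we assume
that
\begin{equation}\label{e:sc}
\boxed{\begin{gathered}
\text{$X^*$ is strictly convex, and each $T_i$ is averaged,}\\
\text{firmly nonexpansive, or strongly nonexpansive.}
\end{gathered}}
\end{equation}
The type may depend on $i$. Hilbert spaces and the spaces $L^p$ with
$1<p<\infty$ have strictly convex duals. We put $D_i:=\conv\ran(\Id-T_i)$.

\begin{proposition}\label{p:sc}
The following hold.
\begin{enumerate}
\item If $\lambda\in\Lambda$, $y$ is a path, and $T_\lambda y$ is a ray, then
$\Phi(T_\lambda y)=\Phi(y)$.
\item For every control, every $L\ge1$, and all $v_i\in D_i$,
\[
G(T_{\lambda^L}\cdots T_{\lambda^1})\le
\Big\|\sum_{k=1}^L\sum_i\lambda^k_iv_i\Big\|.
\]
\end{enumerate}
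\end{proposition}
\begin{proof}
(i): We use Proposition~\ref{p:ops} and the fact that $\Phi$ assigns a
singleton to every ray. Choose $i$ with $\lambda_i>0$. Then $T_iy$ and $y$ are
rays, and $\Phi(T_\lambda y)=\Phi(T_iy)=\{f\}$, say. It remains to show that
$f\in\Phi(y)$.

If $T_i$ is averaged, this follows from Proposition~\ref{p:ops}(ii).

Let $T_i$ be strongly nonexpansive. Both $\|T_iy_{k+1}-T_iy_k\|$ and
$\|y_{k+1}-y_k\|$ tend to $1$. Hence $(y_{k+1}-y_k)-(T_iy_{k+1}-T_iy_k)\to0$,
and $f\in\Phi(y)$.

Let $T_i$ be firmly nonexpansive. The path $w:=(y+T_iy)/2$ satisfies
$\|w_k-w_0\|\ge\|T_iy_k-T_iy_0\|$, so it is a ray. Thus
$\varnothing\ne\Phi(w)=\Phi(y)\cap\{f\}$.

(ii): Let $y^0$ be a path starting at $z$, put $y^k:=T_{\lambda^k}y^{k-1}$, and
suppose that $y^L$ is a ray. By (i) and Proposition~\ref{p:ray}(iii), there are
$f\in B^*$ and constants $c_k$ with $b_{y^k}=c_k-f$ for $0\le k\le L$. For
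arbitrary $p_1,\ldots,p_m\in C$, Proposition~\ref{p:ops} gives
$b_{y^k}(\sum_i\lambda^k_iT_ip_i)\le\sum_i\lambda^k_ib_{y^{k-1}}(p_i)$, that is,
\[
c_k-c_{k-1}\le-\sum_i\lambda^k_if(p_i-T_ip_i).
\]
The points $p_i$ vary independently and $f$ is linear, so we may replace
$p_i-T_ip_i$ by $v_i$. Since $b_{y^0}(z)\le0$, we conclude that
$b_{y^L}(z)\le c_L-c_0\le-f(\sum_k\sum_i\lambda^k_iv_i)$.
\end{proof}

We say that a control has \emph{local mean} $\pi\in\Lambda$ if
\[
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{k=0}^{n-1}
\Big\|\frac{\lambda^{k+1}+\cdots+\lambda^{k+L}}L-\pi\Big\|_1=0 .
\]
In that case $\pi^n:=(\lambda^1+\cdots+\lambda^n)/n\to\pi$. Periodic controls
have a local mean. So does any control that sweeps through $I$ repeatedly, with
an arbitrary permutation in each sweep. By the pointwise and mean ergodic
theorems, an ergodic random control almost surely has local mean $\EE\lambda^1$.
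Here is the second main result.

\begin{theorem}[arbitrary orders and weights]\label{t:second}
Under \eqref{e:sc}, the following hold.
\begin{enumerate}
\item Uniformly over all controls,
$\|x_n-z\|\le\sum_{k=1}^n\sum_i\lambda^k_i\,d(T_i)+o(n)$.
\item If each $T_i$ is asymptotically regular, then $x_n/n\to0$ uniformly over
all controls.
\item Suppose that the control has local mean $\pi$, with all $\pi_i>0$, and
put $D:=\overline{\sum_i\pi_iD_i}$. Then $\|x_n\|/n\to\dist(0,D)$. If $X$ is
uniformly convex, then $x_n/n\to-v$, where $v$ is the element of least norm in
$D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Proposition~\ref{p:sc}(ii) with $L=1$ gives
$G(T_\lambda)\le\sum_i\lambda_id(T_i)$. Apply Corollary~\ref{c:window}.

(ii): This follows from (i), because every $d(T_i)$ is zero.

(iii): Fix $v_i\in D_i$. By Proposition~\ref{p:sc}(ii), we may use
Corollary~\ref{c:window} with
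\[
g(\lambda^1,\ldots,\lambda^L):=L\Big\|\sum_i\pi_iv_i\Big\|
+\|\lambda^1+\cdots+\lambda^L-L\pi\|_1\max_i\|v_i\|.
\]
Letting $n\to\infty$ and then $L\to\infty$, we get
$\limsup_n\|x_n\|/n\le\|\sum_i\pi_iv_i\|$. Since the $v_i$ were arbitrary,
$\limsup_n\|x_n\|/n\le\dist(0,D)$.

Conversely, the bounded sequence
\[
w_n:=\frac{z-x_n}n=\frac1n\sum_{k=1}^n\sum_i\lambda^k_i(x_{k-1}-T_ix_{k-1})
\]
satisfies $w_n\in\sum_i\pi^n_iD_i$. For large $n$ put
$\tau_n:=\min_i\pi_i/\pi^n_i$. Then $\tau_n\to1$, and the convexity of the
$D_i$ gives $\tau_nw_n+\sum_i(\pi_i-\tau_n\pi^n_i)v_i\in D$. Thus
$\dist(w_n,D)\to0$, and so $\|w_n\|\to\dist(0,D)$. In a uniformly convex space,
every norm-minimizing sequence in the closed convex set $D$ converges to $v$.
Hence $w_n\to v$ in that case.
\end{proof}

For averaged mappings on a Hilbert space and the cyclic control, (iii) is the
formula for the minimal displacement vector in \cite[Theorem~4.1]{BM}. We next
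turn (ii) into a statement about approximate fixed points.

\begin{fact}[Kohlberg and Neyman]\label{f:KN}
\textup{(See \cite[Theorem~1.1]{KN}.)} If $S$ is a nonexpansive self-mapping of
a convex subset of a normed space, then $\|S^nx\|/n\to d(S)$ for every $x$ in
that subset.
\end{fact}

\begin{corollary}\label{c:cycles}
Suppose that each $T_i$ is asymptotically regular, and let $\eps>0$. Then there
is a continuous mapping $u\colon I^\NN\to C$ such that
\[
\|T_{i_1}u(i_2,i_3,\ldots)-u(i_1,i_2,\ldots)\|\le\eps
\qquad\text{for all }(i_1,i_2,\ldots)\in I^\NN .
\]
\end{corollary}
\begin{proof}
Give the convex set of continuous mappings $I^\NN\to C$ the supremum norm. The
formula $(\mathbf Su)(i_1,i_2,\ldots):=T_{i_1}u(i_2,i_3,\ldots)$ defines a
nonexpansive self-mapping of this set. For the constant mapping $z$ we have
$(\mathbf S^nz)(i_1,i_2,\ldots)=T_{i_1}\cdots T_{i_n}z$. So
$\|\mathbf S^nz\|/n\to0$ by Theorem~\ref{t:second}(ii), and $d(\mathbf S)=0$ by
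Fact~\ref{f:KN}.
\end{proof}

\begin{remark}
Approximate cycles for the word $T_m\cdots T_1$ are constructed in
\cite[Theorem~3.1]{BMMW}. Evaluating $u$ at periodic sequences gives
approximate cycles for all finite words at once, and they all lie in the
compact set $u(I^\NN)$.
\end{remark}

\begin{remark}
The assumption on $X^*$ is needed in Theorem~\ref{t:second}(ii). If it fails,
then $\delta>0$ for a suitable $p$ in Example~\ref{ex:two}. The mappings there
are averaged and have fixed points, so they are asymptotically regular by
Fact~\ref{f:BBR} below.
\end{remark}

\section{Asymptotic Regularity}

It remains to pass from the speed to the size of the steps. For periodic
controls a classical result does this.

\begin{fact}[Baillon, Bruck and Reich]\label{f:BBR}
\textup{(See \cite[Theorem~2.1]{BBR}.)} If $S\colon C\to C$ is averaged and
$x\in C$, then $\lim_n\|S^{n+1}x-S^nx\|=\lim_n\|S^nx\|/n$.
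\end{fact}

\begin{corollary}\label{c:periodic}
Let $X$ be arbitrary, assume \eqref{e:data}, and let $x\in C$.
\begin{enumerate}
\item Let $S:=T_m\cdots T_1$, and let $c_0,\ldots,c_m$ be the unique points
with $c_m=c_0$ and $c_i=(1-\alpha_i)c_{i-1}+\alpha_iq_i$ for $i\in I$. Then
\[
\lim_n\|S^{n+1}x-S^nx\|\le\sup_{F\text{ flat}}\sum_i\alpha_i\,\sigma_F(c_{i-1}-p_i).
\]
\item Let $S:=T_\lambda$ with $\lambda\in\Lambda$, and put
$c:=\sum_i\lambda_i\alpha_iq_i/\sum_i\lambda_i\alpha_i$. Then
\[
\lim_n\|S^{n+1}x-S^nx\|\le\sup_{F\text{ flat}}\sum_i\lambda_i\alpha_i\,\sigma_F(c-p_i).
\]
\end{enumerate}
If $C=X$, then each right-hand side is the supremum of the left-hand side over
all mappings as in \eqref{e:data}.
\end{corollary}
\begin{proof}
Convex combinations of averaged mappings are averaged. So are compositions,
since
$T_2T_1=(1-\alpha_2)(1-\alpha_1)\Id+(1-\alpha_2)\alpha_1N_1+\alpha_2N_2T_1$.
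Hence Fact~\ref{f:BBR} applies to $S$.

For (i), let $\Omega$ consist of the $m$ shifts of the cyclic control. Each of
them becomes the cyclic control after fewer than $m$ steps, so the left-hand
side is $m\rho(\Omega)$. The model orbits approach the cycle $(c_i)$
geometrically, so the right-hand side is $mV(\Omega)$. For (ii), let $\Omega$
consist of the constant control $\lambda$. Then $u_n\to c$, and the two sides
are $\rho(\Omega)$ and $V(\Omega)$. Now apply Theorem~\ref{t:first}.
\end{proof}

If all flat sets are singletons, the two bounds reduce to
$\|\sum_i(T_ip_i-p_i)\|$ and $\|\sum_i\lambda_i(T_ip_i-p_i)\|$. Choosing
approximate fixed points for the $p_i$ recovers both theorems of \cite{BMMW}.

The third main result replaces periodicity by stationarity. The expectations
below exist as Bochner integrals, because $x_n$ is a continuous function on the
compact set $\Lambda^n$.

\begin{theorem}[asymptotic regularity in the mean]\label{t:third}
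Suppose that each $T_i$ is strongly nonexpansive. Let $\ell\ge1$, and let the
control be random, with a law that is invariant under $\theta^\ell$.
\begin{enumerate}
\item In every Banach space,
$\displaystyle\limsup_n\|\EE x_{(n+1)\ell}-\EE x_{n\ell}\|
\le\inf_{k\ge1}\tfrac1k\,\EE\|x_{k\ell}-z\|$.
\item If $X^*$ is strictly convex and each $T_i$ is asymptotically regular,
then $\EE x_{(n+1)\ell}-\EE x_{n\ell}\to0$.
\item Suppose that $X^*$ is strictly convex, $X$ is uniformly convex, $\ell=1$,
the law is ergodic, and all entries of $\pi:=\EE\lambda^1$ are positive. Then
$\EE x_n-\EE x_{n+1}\to v$, with $v$ as in Theorem~\ref{t:second}\textup{(iii)}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): First consider two sequences $(x_j)$ and $(x'_j)$ that obey
\eqref{e:orbit} with the same control and with arbitrary starting points. Put
$e_j:=x_j-x'_j$ and $e^i_j:=T_ix_j-T_ix'_j$. Then $\|e_j\|$ is nonincreasing,
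and
\[
0\le\lambda^{j+1}_i\big(\|e_j\|-\|e^i_j\|\big)\le\|e_j\|-\|e_{j+1}\|\to0 .
\]
Suppose that $\lambda^{j+1}_i\|e_j-e^i_j\|$ stayed away from $0$ along a
subsequence. Then so would $\lambda^{j+1}_i$, and hence
$\|e_j\|-\|e^i_j\|\to0$ along it. This contradicts the strong nonexpansiveness
of $T_i$. Therefore
\begin{equation}\label{e:slow}
e_j-e_{j+1}=\sum_i\lambda^{j+1}_i(e_j-e^i_j)\to0 .
\end{equation}

Now put $S_n:=T_{\lambda^{n\ell}}\cdots T_{\lambda^{(n-1)\ell+1}}$ and
$\bar e_n:=\EE x_{(n+1)\ell}-\EE x_{n\ell}$. By stationarity,
$S_{n+k}\cdots S_{k+1}z$ has the same law as $x_{n\ell}$. Thus
\begin{equation}\label{e:couple}
\bar e_n+\cdots+\bar e_{n+k-1}
=\EE\big(S_{n+k}\cdots S_{k+1}x_{k\ell}-S_{n+k}\cdots S_{k+1}z\big).
\end{equation}
For $k=1$, the random vector on the right is bounded in norm by $\ell M$. It is
the difference of two orbits with the same control, observed every $\ell$
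steps. So \eqref{e:slow} and bounded convergence give
$\bar e_{n+1}-\bar e_n\to0$. Hence, for fixed $k$, the left-hand side of
\eqref{e:couple} is $k\bar e_n+o(1)$. The right-hand side has norm at most
$\EE\|x_{k\ell}-z\|$, and (i) follows.

(ii): Combine (i) with Theorem~\ref{t:second}(ii).

(iii): The vector
$\EE x_n-\EE x_{n+1}=\sum_i\EE\big(\lambda^{n+1}_i(x_n-T_ix_n)\big)$ lies in
$\sum_i\pi_i\overline{D_i}\subseteq D$. By (i), Theorem~\ref{t:second}(iii) and
bounded convergence, the upper limit of its norm is at most $\|v\|$. Uniform
convexity now gives convergence to $v$.
\end{proof}

\begin{example}[random reshuffling]
Let $T_1,\ldots,T_m$ be asymptotically regular firmly nonexpansive mappings on
a Hilbert space, for instance projectors onto nonempty closed convex sets. Let
$(\tau_n)_{n\ge1}$ be a stationary sequence of random permutations of $I$, and
put $y_0:=z$ and $y_n:=T_{\tau_n(m)}\cdots T_{\tau_n(1)}y_{n-1}$. Then
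$y_n/n\to0$ for every realization, and $\EE y_{n+1}-\EE y_n\to0$.
\end{example}
\begin{proof}
Apply Theorem~\ref{t:second}(ii), and Theorem~\ref{t:third}(ii) with $\ell=m$.
\end{proof}

\begin{remark}
Neither the expectation nor stationarity can be omitted from
Theorem~\ref{t:third}(ii). Let $T_1\equiv0$ and $T_2\equiv1$ on $\RR$. If the
order is decided by independent fair coin tosses, then for every $\ell$ we
almost surely have $|x_{(n+1)\ell}-x_{n\ell}|=1$ for infinitely many $n$. The
same holds for the deterministic order that uses $T_1$ and $T_2$ in alternating
runs of lengths $1,2,3,\ldots$.
\end{remark}

\end{document}
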